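\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\operatorname{E}}

\begin{document}
\begin{frontmatter}

\title{Locally-Complete Data Do Not Suffice to Learn Bayesian Networks under Missingness at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When values are missing completely at random, the node-average likelihood (NAL) can learn a sparse Bayesian network (BN) as soon as small sets of variables are observed together. Under the weaker missing at random (MAR) assumption NAL is biased, and the usual remedy is the EM algorithm.

In this paper we show that no method can supply such a remedy in general. We construct two sparse BNs on $N$ variables, with strictly positive tables and $\Omega(N)$ different arcs, that generate identical incomplete data under a MAR mechanism which jointly observes every set of up to $\Omega(N)$ variables, whatever their values. We then prove that at every positive missing rate, and already with two parents per node, $\exp(\Omega(\sqrt N))$ records are needed to beat the worst-case error of the frequencies used by NAL by more than a constant factor. Finally, we give a stronger form of local completeness under which polynomially many records are sufficient, and also necessary.
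\end{abstract}

\end{frontmatter}

\section{Background and Notation}
\label{sec:intro}

A Bayesian network (BN) on $X=(X_1,\dots,X_N)$ consists of a directed acyclic graph (DAG) $\G$ and a distribution
\begin{equation*}
P(x)=\prod_{i=1}^N P\bigl(x_i\mid x_{\mathit{Pa}(i)}\bigr).
\end{equation*}
A node and its parents form a \emph{family}. Its parents, its children and their other parents form its \emph{Markov blanket}. Unless stated otherwise, each variable takes at most $K$ values and has at most $k$ parents. We write $P_S$ for the marginal of $X_S$ and $\TV$ for total variation distance. Binary variables take the values $\pm1$.

When $N$ is large, even a small rate of missing values leaves almost no record complete. The node-average likelihood (NAL) of Balov \cite{balov} avoids this problem by scoring each family on its \emph{locally-complete} records, those in which the whole family is observed. Balov proved identifiability and consistency for discrete BNs when values are missing completely at random (MCAR). Bodewes and Scutari \cite{bodewes} extended both results to conditional Gaussian BNs. Complete records play no role in this theory.

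The standard assumption in applications is the weaker one that values are missing at random (MAR) \cite{rubin}. Locally-complete records are then a biased sample. The observed-data likelihood remains valid, and this is the main reason to prefer Structural EM \cite{friedman} despite its cost. It is natural to expect that if every family is observed often enough, then the likelihood, or a corrected NAL, will recover a sparse BN under MAR.

We show that this expectation is false for every method, and we give a condition under which it becomes true. Section \ref{sec:incomplete} defines local completeness and reviews earlier work. Section \ref{sec:results} contains our results on identifiability (Theorem \ref{thm:id}), on sample complexity (Theorem \ref{thm:risk}) and on the stronger condition (Theorem \ref{thm:cond}). The first two theorems are proved in the text, and the other proofs are in \ref{sec:proofs}. Since discrete BNs are a special case of conditional Gaussian BNs, the negative results apply to that class as well.

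\section{Structure Learning from Incomplete Data}
\label{sec:incomplete}

A record is a pair $(O,X_O)$, where $O\subseteq\{1,\dots,N\}$ is the set of observed variables. The data are $n$ independent records. The unknown \emph{mechanism} $g(o\mid x)=\Pr(O=o\mid X=x)$ is MCAR if it does not depend on $x$, and MAR if each $g(o\mid x)$ depends only on $x_o$. Under MAR a record has law
\begin{equation*}
P^g(o,x_o)=g(o\mid x)\,P(x_o).
\end{equation*}

A mechanism is \emph{sequential} if it reveals variables one after another, and chooses what to reveal next and when to stop from the values already revealed and from independent randomness. These are the randomised monotone processes of Robins and Gill \cite{robinsgill}. They are MAR, because changing unrevealed values does not change a run. All our counterexamples are of this kind.

Fix a missing rate $\beta\in(0,1)$. We compare two conditions.
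\begin{itemize}
\item[(L1)] \emph{Local completeness of order $s$}: for all $x$ in the support of $P$ and all $S$ with $|S|\le s$,
\[
\Pr(S\subseteq O\mid X=x)\ge(1-\beta)^{|S|}.
\]
When no order is mentioned, $s=N$.
\item[(L2)] \emph{Conditional local completeness}: $\Pr(i\in O\mid O\setminus\{i\},X)\ge1-\beta$ almost surely, for all $i$.
\end{itemize}
Condition (L1) says that, whatever the values, each set is observed at least as often as if entries were deleted independently at rate $\beta$. Condition (L2) implies (L1).

The population NAL of a family is a continuous function of its marginal. We therefore measure the difficulty of learning by the minimax risk
\begin{equation*}
\Risk=\inf_{(\widehat P_F)}\ \sup_{P,g}\ \E\max_{|F|\le k+1}\TV(\widehat P_F,P_F),
\end{equation*}
where $P$ ranges over all BNs with the given $N$, $K$ and $k$, and $g$ over a stated class. NAL takes $\widehat P_F$ to be the frequencies among the records with $F\subseteq O$. Under (L1), a family is incomplete with probability at most
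\begin{equation*}
b=1-(1-\beta)^{k+1}.
\end{equation*}
The following standard bound is our baseline.

\begin{proposition}
\label{prop:nal}
Under (L1) of order $k+1$, the locally-complete frequencies have risk at most $b+C\sqrt{\log N/n}$, where $C=C(k,K,\beta)$. This holds for every mechanism, MAR or not. Under MCAR the term $b$ can be omitted.
\end{proposition}

The question is whether MAR also allows us to remove $b$. Balov \cite{balov} remarks that MAR usually destroys identifiability, but he defines identifiability through NAL itself, so the remark does not concern other methods. Likelihood-based methods \cite{friedman,missdag} treat the mechanism as ignorable. Deletion and weighting methods \cite{broeck,tu,liu} assume a graphical model for it. Logarithmic sample sizes are known for Markov random fields under independent erasures \cite{hamilton}.

For general MAR mechanisms, $P$ is identified if every $x$ can be completely observed \cite{gill}, and nonparametric rates have recently been obtained for a fixed number of variables \cite{cherief,zou}. N\"af, Scornet and Josse \cite{naf} show that the conditional law of a block cannot always be recovered by mixing the patterns that observe it, although $P$ is identified in their example. Robins and Ritov \cite{ritov} show that MAR suffers from a curse of dimensionality when the model for $X$ is unrestricted. We know of no earlier result showing that a correctly specified sparse BN, which has only $O(N)$ parameters, cannot be learned under (L1).

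\section{Properties of Locally-Complete Data under MAR}
\label{sec:results}

Our two main constructions each produce a pair of BNs $P_+$ and $P_-$, and they share two ingredients.

The first creates the difference in structure. For $\theta>0$, let $\mu_\pm(a)\propto e^{\pm\theta a}$ on $\{\pm1\}$. A \emph{switched pair} $(A_j,B_j)$ consists of a fair coin $A_j$ and a binary variable $B_j$ with the following law given $A_j$:
\begin{center}
\begin{tabular}{l|cc}
 & under $P_+$ & under $P_-$\\ \hline
$j$ odd & $\mu_{A_j}$ & $\mu_-$\\
$j$ even & $\mu_+$ & $\mu_{A_j}$
\end{tabular}
\end{center}
Different pairs are independent. The arc $A_j\to B_j$ is present in exactly one of the two networks. Given $A_j$, either $B_j$ has law $\mu_\pm$ under $P_\pm$, and we call it \emph{live}, or it has the same law under both, and we call it \emph{neutral}. Each case has probability $1/2$.

The second ingredient is ordinary secret sharing. It lowers the missing rate at the price of larger families.

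\begin{lemma}
\label{lem:split}
Let $P_\pm$ be binary BNs with at most $k$ parents per node and Markov blankets of size at most $d$. Let $g$ be sequential, with $\Pr(S\subseteq O\mid x)\ge\gamma^{|S|}$ for $|S|\le s$ on their supports. Replace each variable by $r$ binary \emph{shares}, uniform subject to their product being that variable. Then:
\begin{enumerate}
\item the resulting $\widetilde P_\pm$ are BNs with at most $(k+1)r-1$ parents per node, blankets of size at most $(d+1)r$, and no new table entry other than $1/2$;
\item there is a sequential $\tilde g$ with $\Pr(S\subseteq O\mid x)\ge\gamma^{|S|/r}$ for $|S|\le s$ on their supports, and $\TV(\widetilde P_+^{\tilde g},\widetilde P_-^{\tilde g})\le\TV(P_+^g,P_-^g)$.
\end{enumerate}
\end{lemma}

\subsection{Identifiability}

We first show that local completeness does not identify a BN under MAR, even when its order is linear in $N$ and hence far larger than any Markov blanket.

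The idea is that each time the mechanism reveals a variable, it also reveals weak evidence about three unrevealed helper variables, chosen so that the likelihood ratio stays exactly one. If a helper must be revealed in turn, it passes the imbalance to helpers of its own. Lemma \ref{lem:order}, a standard expansion property \cite{hoory}, ensures that fresh helpers are always available.

\begin{lemma}
\label{lem:order}
Let $\kappa=2^{-21}$, and let $V_0\subset V$ be sets of sizes $m$ and $2m$. There are sets $\Gamma(v)\subseteq V_0$, $v\in V$, of size at most $8$, with each element of $V_0$ in at most $16$ of them, such that the following holds. Every $T\subseteq V$ with $|T|\le\kappa m$ has an ordering $v_1,v_2,\dots$ and pairwise disjoint triples $W(v_i)\subseteq\Gamma(v_i)\setminus\{v_1,\dots,v_i\}$.
\end{lemma}

\begin{theorem}
\label{thm:id}
There are absolute constants $\eta,c,C>0$ such that, for every $\beta\in(0,1)$ and arbitrarily large $N$, there exist binary BNs $P_+$, $P_-$ and a sequential MAR mechanism $g$ for which:
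\begin{enumerate}
\item all Markov blankets have size at most $C/\beta$, and all table entries are at least $\eta$;
\item (L1) holds with order $c\beta N$;
\item under each of $P_+$ and $P_-$, at least $cN$ variables are independent of all the others although they are not so under the other distribution;
\item $P_+^g=P_-^g$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The networks.} Take $\theta=\log2$, so that $\mu_+(1)=4/5$ and $\mu_+(a)/\mu_-(a)=2^{2a}$. Let $m$ be a multiple of $2^{24}$. Take $m$ switched pairs, together with a set $V_0$ of $m$ independent root nodes that have law $\mu_\pm$ under $P_\pm$. These roots count as live. Let $V=V_0\cup\{B_1,\dots,B_m\}$, with $\Gamma$ as in Lemma \ref{lem:order}.

For an \emph{offset} $e\in\{-1,0,1\}$ define a function $\omega_e$ on $\{\pm1\}$ by
\[
\omega_1(1)=\tfrac78,\qquad \omega_1(-1)=\tfrac14,\qquad \omega_{-1}(a)=\omega_1(-a),\qquad \omega_0\equiv\tfrac12,
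\]
and let $z_\pm(e)=\sum_a\mu_\pm(a)\omega_e(a)$. Since $z_+(1)=3/4$ and $z_-(1)=3/8$, we have
\begin{equation}
z_+(e)=2^e z_-(e).
\label{eq:z}
\end{equation}
For each offset $e$ and each $a\in\{\pm1\}$, fix three offsets $e_l=e_l(e,a)$ with
\begin{equation}
e_1+e_2+e_3=e-2a,
\label{eq:balance}
\end{equation}
and set $\psi_e(a,w)=\prod_{l=1}^3\omega_{e_l}(w_l)\in[1/64,1)$ for $w\in\{\pm1\}^3$.

For each $v\in V$, each triple $W\subseteq\Gamma(v)\setminus\{v\}$ and each offset $e$, add a \emph{block} of binary variables $(Y_j)_{j\in\mathbb Z_{65}}$ whose parents are $v$ and $W$. Given $X_v=a$ and $X_W=w$, its law under both $P_+$ and $P_-$ is proportional to $\exp(\lambda\sum_j y_jy_{j+1})$, where $\lambda$ is chosen so that
\[
\Pr(Y_j=Y_{j+1}\mid a,w)=\psi_e(a,w).
\]
Such a $\lambda$ exists. The cycle is odd, so every configuration has at least one agreeing pair of neighbours, and the probability above tends to $1/65$ as $\lambda\to-\infty$ and to $1$ as $\lambda\to\infty$. The law of a block is invariant under a global change of sign.

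Inside each block we use a complete DAG. Each $v$ is a parent of a bounded number of blocks, and only finitely many tables occur, all strictly positive. Hence the blanket sizes and the smallest table entry are controlled by absolute constants, and there are $\Theta(m)$ variables.

\emph{The mechanism.} Reveal all the $A_j$ and all neutral $B_j$, and give every live $v$ the offset $e_v=0$. Draw $T\subseteq V$ uniformly among the sets of size $\kappa m$, and apply Lemma \ref{lem:order} to it. For each $v\in T$ in order, if $v$ is live and has not been discarded, perform the following \emph{test}. Draw $j\in\mathbb Z_{65}$ uniformly, and reveal $Y_j$ and $Y_{j+1}$ in the block $(v,W(v),e_v)$.
\begin{itemize}
\item If they agree, reveal $X_v=a$ and give the three members of $W(v)$ the offsets $e_l(e_v,a)$.
\item If they disagree, \emph{discard} $v$ and $W(v)$. They will never be revealed.
\end{itemize}
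At the end, reveal every block whose four parents have been revealed. By Lemma \ref{lem:order}, when $v$ is tested the members of $W(v)$ are neither revealed nor discarded, and they have offset $0$.

\emph{The records have the same law.} Fix the randomness of the mechanism and one of its runs. After any number of tests, let $\mathcal E$ be the event specifying the values revealed so far. Let $U$ be the set of live variables that are neither revealed nor discarded. We claim that
\begin{equation}
P_\pm(\mathcal E,\,X_U=x_U)=c_\pm\prod_{u\in U}\mu_\pm(x_u)\,\omega_{e_u}(x_u),
\qquad \frac{c_+}{c_-}=2^{-\sum_{u\in U}e_u},
\label{eq:invariant}
\end{equation}
where $c_\pm$ do not depend on $x_U$. This holds before the first test. Consider a test of $v$, with $e=e_v$.

If the test succeeds and $X_v=a$, the right-hand side is multiplied by $\psi_e(a,x_{W(v)})/2$. Up to a constant common to $P_+$ and $P_-$, this replaces $\omega_0$ by $\omega_{e_l}$ at the three helpers. Moving the factor of $v$ into $c_\pm$ multiplies $c_+/c_-$ by $2^{2a}$. By \eqref{eq:balance} the sum of the offsets in $U$ decreases by $2a$, as required.

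If the test fails, we multiply by $(1-\psi_e)/2$ and sum out $v$ and $W(v)$. Up to a common constant, this multiplies $c_\pm$ by
\[
z_\pm(e)-\sum_a\mu_\pm(a)\,\omega_e(a)\prod_{l=1}^3z_\pm\bigl(e_l(e,a)\bigr).
\]
By \eqref{eq:z} and \eqref{eq:balance}, each term for $P_+$ is $2^e$ times the corresponding term for $P_-$. The sum of the offsets in $U$ decreases by $e$, so \eqref{eq:invariant} holds again.

Summing \eqref{eq:invariant} over $x_U$ and using \eqref{eq:z} gives $P_+(\mathcal E)=P_-(\mathcal E)$. The variables revealed at the end have the same law given $\mathcal E$ under both networks, because the parents of their blocks are known. Hence $P_+^g=P_-^g$.

\emph{Local completeness.} Fix any $x$ and any $S$ with $|S|=s\le\kappa m/8$. Let $S'$ consist of $S\cap V$ and the parents of the blocks that meet $S$. Then $|S'|\le4s\le|T|/2$, and $S$ is observed whenever $S'$ is. We have $\Pr(S'\subseteq T)\ge(\kappa/4)^{4s}$.

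Given such a $T$, all of $S'$ is revealed unless a test fails at some $v$ with $v\in S'$ or $W(v)\cap S'\ne\varnothing$. The triples are disjoint, so there are at most $8s$ such $v$. Whatever $x$ and the earlier tests, a test succeeds with probability at least $1/65$, because the cycle is odd. Therefore
\[
\Pr(S\subseteq O\mid x)\ge\gamma^{|S|},\qquad \gamma=(\kappa/4)^4\,65^{-8}.
\]

Now apply Lemma \ref{lem:split} with $r=\lceil\beta^{-1}\log(1/\gamma)\rceil$, so that $\gamma^{1/r}\ge1-\beta$ and $N=\Theta(m/\beta)$. This gives (i), (ii) and (iv). In the network without the arc $A_j\to B_j$, each share of $A_j$ is a fair coin independent of all other variables. In the other network it is not, since the product of all the shares of $A_j$ and $B_j$ has mean $3/5$. This accounts for $rm/2$ variables in each direction and proves (iii).
\end{proof}

The equality in (iv) requires exactly tuned tables and the absence of complete records. Relaxing both leaves an exponential lower bound.

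\begin{corollary}
\label{cor:faithful}
There is an absolute $c'>0$ such that, for every $\beta$ and arbitrarily large $N$, there exist two binary BNs and a sequential mechanism with the following properties. The BNs are faithful to their DAGs, with blankets of size at most $C/\beta$ and table entries at least $\eta/2$. The mechanism satisfies (L1) with order $N$. For any procedure that uses at most $e^{c'\beta N}$ records, one of the two BNs makes it misidentify at least $c'N$ adjacencies with probability at least $1/3$.
\end{corollary}

For $\beta\le1/2$, the exponent has the same order as that of the waiting time $(1-\beta)^{-N}$ for one complete record under independent deletion.

In Theorem \ref{thm:id} the families grow as $\beta\to0$. The next result shows that they must. Its proof adapts an argument of Anshu, Ben-David and Kundu \cite{anshu} on fractional block sensitivity, which builds on Nisan and Szegedy \cite{nisan}.

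\begin{proposition}
\label{prop:small}
Let $P$ and $Q$ be strictly positive BNs with at most $k$ parents per node, and let $g$ and $g'$ be MAR. Suppose that $g$ satisfies (L1) of order $1$ with $\beta<2/(\pi^2(k+1)^2)$. If $P^g=Q^{g'}$, then $P=Q$.
\end{proposition}

\subsection{Sample Complexity}

Proposition \ref{prop:small} might suggest that a small enough missing rate is harmless. Theorem \ref{thm:risk} shows that it is not at any sample size below a stretched exponential. Its mechanism adapts von Neumann's procedure for removing the bias of a coin \cite{neumann}, in the iterated form of \cite{hoeffding,peres}.

We use Le Cam's two-point bound: if two hypotheses have $F$-marginals at distance $\Delta$, and the corresponding laws of the data are at distance $\delta$, then $\Risk\ge\Delta(1-\delta)/2$. Each hypothesis may be a mixture of models that share the same $F$-marginal.

\begin{theorem}
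\label{thm:risk}
Let $k\ge2$, $K\ge2$ and $\beta\in(0,1)$. There are $c,C>0$, depending only on these, such that for all large $N$ and all $n\le e^{c\sqrt N}$, the minimax risk over the MAR mechanisms satisfying (L1) obeys
\[
\frac{b}{5000}\ \le\ \Risk\ \le\ b+C\sqrt{\frac{\log N}{n}}.
\]
For $k=2$, the lower bound holds already for sequential mechanisms and binary BNs with Markov blankets of size at most $4$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:nal}. We first give a construction with two parents per node.

\emph{The networks.} Let $J$ be the least integer such that $\theta=2^{-J}\le\beta/80$, and take $t$ switched pairs. Attach to each $B_i$ a chain of exact copies $B_i\to B_{i,1}\to\dots\to B_{i,t}$. For $i<j$, add a \emph{comparison} $Y_{ij}=B_{i,j}B_{j,i}$, which equals $B_iB_j$. There are at most $2t^2$ variables for large $t$, and every blanket has size at most $4$. Since $\theta>\beta/160$, the two laws of $(A_1,B_1)$ are at distance
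\begin{equation}
\tfrac12\tanh\theta\ge\beta/400.
\label{eq:gap}
\end{equation}

\emph{The mechanism.} Reveal all the $A_i$ and all neutral $B_i$. List the $u$ live $B_i$ in uniformly random order, as \emph{clusters} of size one. In each round $l=0,\dots,J-1$ the listed clusters have size $2^l$. Pair consecutive clusters, and set the last one aside for good if their number is odd. For each pair, reveal the comparison between the first members of its two clusters.
\begin{itemize}
\item If it is $-1$, reveal all the $B_i$ in both clusters and remove them from the list.
\item If it is $+1$, merge the two clusters.
\end{itemize}
Let $H$ be the set of the $B_i$ that remain unrevealed. If $u<t/4$ or $|H|>5\theta u$, \emph{abort} and reveal every variable. Otherwise, reveal the copies of all revealed $B_i$ and all comparisons between them.

On the support, the members of a cluster are equal. Hence, in a run that does not abort, the revealed live variables sum to zero.

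\emph{Runs that do not abort carry no information.} Let $x'$ be obtained from $x$ by changing the sign of the variables in $H$ and recomputing the copies and comparisons. Each revealed comparison involves either two members of $H$ or none, so $x$ and $x'$ give the same record. The revealed live variables are balanced and $\mu_+(a)=\mu_-(-a)$, so $P_+(x)=P_-(x')$. Summing over the $x$ consistent with the record shows that it has the same probability under $P_+$ and $P_-$. Thus $\TV(P_+^g,P_-^g)\le\Pr(\text{abort})$, and this probability is the same under both.

\emph{Aborting is rare.} By Hoeffding's inequality, $u\ge t/4$ except with probability $e^{-t/8}$. Let $u_l$ be the number of clusters at the start of round $l$. Given the past, their signs are independent, with law proportional to $e^{\pm2^l\theta a}$. Each pair therefore merges independently with probability
\[
\tfrac12\bigl(1+\tanh^2(2^l\theta)\bigr)\le\tfrac12\bigl(1+4^{l-J}\bigr).
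\]
Set $\bar u_0=u$ and $\bar u_{l+1}=\bar u_l(1+4^{l-J}+1/J)/4$. If $u_l\le\bar u_l$, then Hoeffding's inequality gives $u_{l+1}\le\bar u_{l+1}$ except with probability $\exp(-\bar u_l/(4J^2))$, and $\bar u_l\ge4^{-J}u$.

If all these bounds hold, then $u_J\le e^{4/3}4^{-J}u$. The clusters set aside contain fewer than $2^J$ variables in total, so $|H|\le4\theta u+2^J\le5\theta u$ for large $t$. Hence $\Pr(\text{abort})\le e^{-c_1t}$ for some $c_1=c_1(\beta)>0$ and all large $t$.

\emph{Local completeness.} Fix $x$ in the support. An aborted run observes everything, so condition on not aborting and on the number of members of $H$ of each sign. Each sign is then taken by at least $(u-|H|)/2\ge u/4$ live variables. Permuting live variables of the same sign preserves the law of $H$. So the two parts of $H$ are independent uniform subsets of the two sign classes.

Let $T$ be a set of at most $t/32\le u/8$ of the $B_i$. Examining its members one at a time gives
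\[
\Pr(T\cap H=\varnothing)\ge\Bigl(1-\frac{5\theta u}{u/4-u/8}\Bigr)^{|T|}=(1-40\theta)^{|T|}.
\]
Each variable is observed as soon as at most two particular $B_i$ are. Therefore $\Pr(S\subseteq O\mid x)\ge(1-80\theta)^{|S|}\ge(1-\beta)^{|S|}$ whenever $|S|\le t/64$.

Now modify $g$ so that, with probability $(1-\beta)^{t/64}$, it reveals everything at the outset. Then (L1) holds for all $S$, and $\TV(P_+^g,P_-^g)\le e^{-c_2t}$ for some $c_2=c_2(\beta)>0$ and all large $t$.

\emph{Conclusion.} For general $k$, let $r=\lfloor(k+1)/3\rfloor$ and $\beta_0=1-(1-\beta)^r$. Since $k+1\le5r$, we have $\beta_0\ge b/5$. Run the construction at rate $\beta_0$ with $t=\lfloor\sqrt{N/(2r)}\rfloor$, apply Lemma \ref{lem:split}, and add always-observed fair coins to reach $N$ variables. The resulting BNs have at most $3r-1\le k$ parents per node, and the mechanism satisfies (L1) at rate $\beta$. For $k=2$ we have $r=1$ and no splitting takes place.

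By \eqref{eq:gap}, the two laws of the $2r$ shares of $A_1$ and $B_1$ are at distance at least $b/2000$. The two laws of the data are at distance at most $ne^{-c_2t}\le1/5$ if $c$ is small enough. Le Cam's bound completes the proof.
\end{proof}

Thus, for $\log N\ll n\le e^{c\sqrt N}$, the biased frequencies used by NAL are minimax optimal under MAR up to an absolute constant. Their error bound does not use MAR, so in this range the assumption improves the worst case by at most a constant factor. The proof also shows that, for $k=2$, no test can tell whether $A_1$ is an isolated node.

The construction uses deterministic nodes, but it is stable under noise. Drop the copies, take $t$ odd, and replace each $Y_{ij}$ by $t$ children of $B_i$ and $B_j$, each equal to $B_iB_j$ with probability $3/4$. Let the mechanism reveal these together and use their majority. The event that some majority is wrong depends only on the noise and has probability at most $t^2e^{-t/8}$. Conditionally on its complement, the proof is unchanged. This gives BNs with two parents per node and all table entries in $[1/4,3/4]$ that need $\exp(\Omega(N^{1/3}))$ records to be told apart, with (L1) holding for all $x$ outside that event.

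\subsection{A Sufficient Condition}

Both constructions reveal a variable only when the rest of the pattern makes it uninformative. Condition (L2) rules this out, and it restores a polynomial sample size at every missing rate. Part (ii) below combines the new inequality in part (i) with a standard likelihood bound \cite{wong} over a finite net of BNs, as used in \cite{brustle}. Part (iii) is in the spirit of \cite{ritov}.

\begin{theorem}
\label{thm:cond}
Consider the MAR mechanisms that satisfy (L2), and let $c,C>0$ denote constants depending only on $k$, $K$ and $\beta$.
\begin{enumerate}
\item For every distribution $Q$ and every set $S$,
\[
\TV(P_S,Q_S)\le(1-\beta)^{-|S|}\,\TV(P^g,Q^g).
\]
\item $\Risk\le C\sqrt{N\log(Nn)/n}$. This is attained by maximising the observed-data likelihood over a finite set of BNs.
\item If $k\ge1$, $K\ge3$, $N$ is large and $n\le cN^{1-1/(k+2)}/\log^2N$, then $\Risk\ge(\beta/2)^{k+1}/5$.
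\end{enumerate}
\end{theorem}

\section{Conclusions}

The restriction to MCAR in the theory of NAL cannot be removed by a better score or by EM. Fix $k\ge2$, $K\ge3$, any missing rate and a small enough accuracy. The number of records needed to estimate all family marginals is:
\begin{itemize}
\item $O(\log N)$ under MCAR and (L1);
\item between $N^{1-1/(k+2)}$ and $N$, up to logarithms, under MAR and (L2);
\item at least $\exp(\Omega(\sqrt N))$ under MAR and (L1).
\end{itemize}
Moreover, under MAR local completeness of linear order need not identify the structure at all.

These are worst-case statements, and they do not say that EM fails for typical mechanisms. The estimator in Theorem \ref{thm:cond} is not computationally efficient. We have located the number of parents at which strictly positive BNs cease to be identifiable only between the orders $\beta^{-1/2}$ and $\beta^{-1}$. We also leave open whether Theorem \ref{thm:risk} holds for every $\beta$ when both the blanket sizes and the smallest table entry are bounded by absolute constants.

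\appendix
\section{Proofs of Auxiliary Results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:nal}]
The records with $F\subseteq O$ are a sample from $\Pr(X_F\in\cdot\mid F\subseteq O)$. This law is within $\Pr(F\not\subseteq O)\le b$ of $P_F$, and it equals $P_F$ under MCAR. There are at least $(1-b)n/2$ such records except with probability $e^{-(1-b)n/8}$. Hoeffding's inequality and a union bound over the at most $(KN+1)^{k+1}$ cells give the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let the first $r-1$ shares of $X_i$ be fair coins with no parents. Let the last share have as its parents these coins and all the shares of the parents of $X_i$. This gives (i).

The mechanism $\tilde g$ withholds one uniformly chosen share of each variable and reveals the others. It then runs $g$, revealing a withheld share whenever $g$ asks for that variable. The shares revealed at the start are uniform and independent of $X$. Hence the new record is the same randomised function of the old one under both networks, and the distance cannot increase.

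Let $T$ be the set of variables whose withheld share lies in $S$. Then $|T|\le|S|$ and $\E|T|=|S|/r$. By Jensen's inequality, $S$ is observed with probability at least $\E\gamma^{|T|}\ge\gamma^{|S|/r}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
Take eight uniform bijections $V_0\to V_0$ and eight uniform bijections $V\setminus V_0\to V_0$, all independent. Let $\Gamma(v)$ be the set of images of $v$.

For $|T|=t\le\kappa m$, expose the $8t$ images of $T$ one at a time. Each repeats an earlier one with conditional probability at most $8t/(m-t)\le16t/m$. The probability that some such $T$ has at least $2t$ repeats is therefore at most
\[
\sum_{1\le t\le\kappa m}\Bigl(\frac{2em}{t}\Bigr)^t\,2^{8t}\Bigl(\frac{16t}{m}\Bigr)^{2t}\le\sum_{t\ge1}4^{-t}<1.
\]
Fix bijections for which this does not happen. Then at least $4t$ of the images of $T$ occur only once, and at least $3t$ of these lie outside $T$. Some $v\in T$ has three of them. Call this triple $W(v)$, place $v$ last, and repeat with $T\setminus\{v\}$. The triples chosen afterwards lie in $\Gamma(T\setminus\{v\})$, so they avoid $W(v)$.
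\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:faithful}]
In the proof of Theorem \ref{thm:id}, before splitting, let the mechanism reveal everything with probability $\gamma^{\kappa m/8}=e^{-\Omega(\beta N)}$. The bound $\gamma^{|S|}$ then holds for every $S$ and every $x$. After splitting, (L1) holds and $\TV(P_+^g,P_-^g)\le e^{-\Omega(\beta N)}$.

Lebesgue-almost all tables of a discrete BN are faithful to its DAG \cite{meek}. An arbitrarily small perturbation therefore makes both networks faithful while preserving these properties. The two skeletons differ in $rm=\Omega(N)$ edges. A procedure that errs on fewer than $rm/2$ adjacencies with probability greater than $2/3$ under both networks distinguishes them, which requires $n\TV(P_+^g,P_-^g)\ge1/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
We first recall the uniqueness of the MAR factorisation \cite{gill}. Let $\Lambda=Q(X_O)/P(X_O)$. Under the common law of a record, $\E\Lambda=1$ (use $P^g$) and $\E\Lambda^{-1}=1$ (use $Q^{g'}$). Hence $\Lambda=1$ almost surely, that is, $P(x_o)=Q(x_o)$ whenever $g(o\mid x)>0$.

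Suppose that $P\ne Q$. Let $f=\pm\log(P/Q)$, with the sign chosen so that $f(x^*)=\max|f|>0$ for some $x^*$. The function $f$ is a sum of terms that each depend on at most $k+1$ variables. If $g(o\mid x^*)>0$, the equality of the marginals gives a point $y^o$ that agrees with $x^*$ on $o$ and has $f(y^o)\le0$.

For a large integer $L$, form a list $y^1,\dots,y^M$ that contains each $y^o$ exactly $\lfloor Lg(o\mid x^*)\rfloor$ times. Then $M/L\to1$, and each coordinate differs from that of $x^*$ in at most $\beta L$ entries of the list. Let $D=\lceil\frac\pi2\sqrt{\beta L}\rceil$, let $T_D$ be the Chebyshev polynomial of degree $D$, and set
\[
h(z)=\tfrac12\Bigl(1-T_D\bigl(1-(1-\cos(\pi/D))\,z\bigr)\Bigr).
\]
Then $h(0)=0$ and $h(1)=1$. Also $0\le h\le1$ on $[0,\beta L]$, because $1-\cos(\pi/D)\le2/(\beta L)$.

For $\xi\in\{0,1\}^M$ and $a\ne x_i^*$, let $n_{ia}=\sum_{l:\,y^l_i=a}\xi_l$ and $n_i=\sum_{a\ne x_i^*}n_{ia}$. Draw the coordinates independently, giving coordinate $i$ the value $a$ with probability $n_{ia}h(n_i)/n_i$ and the value $x_i^*$ otherwise. Here $h(z)/z$ is a polynomial. Let $\Phi(\xi)$ be the resulting expectation of $f$. It is a polynomial of degree at most $(k+1)D$ with $|\Phi|\le f(x^*)$ on $\{0,1\}^M$. It equals $f(x^*)$ at $0$ and $f(y^l)$ at the $l$th unit vector.

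Let $\phi(p)$ be the mean of $\Phi$ when the $\xi_l$ are independent Bernoulli$(p)$ variables. Then $\phi$ has degree at most $(k+1)D$, $|\phi|\le f(x^*)$ on $[0,1]$, and $\phi'(0)\le-Mf(x^*)$. Markov's inequality for polynomials, $|\phi'|\le2(\deg\phi)^2\max|\phi|$ on $[0,1]$, gives $M\le2(k+1)^2D^2$. Letting $L\to\infty$ yields $1\le\pi^2(k+1)^2\beta/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
\emph{Part (i).} On the support of $P$, (L2) says that $g(o\mid x)\le\frac{\beta}{1-\beta}\,g(o\cup\{i\}\mid x)$ for $i\notin o$. Hence, for $o'\supseteq S$,
\[
\sum_{o:\ o\cup S=o'}g(o\mid x)\le(1-\beta)^{-|S|}g(o'\mid x).
\]
Now $X_S$ is a function of $(O,X_{O\cup S})$, whose law under MAR is $g(o\mid x)P(x_{o\cup S})$. Therefore
\[
\TV(P_S,Q_S)\le\sum_o\sum_{x_{o\cup S}}g(o\mid x)\bigl(P(x_{o\cup S})-Q(x_{o\cup S})\bigr)_+ .
\]
Only configurations of positive $P$-probability contribute. Grouping the terms by $o'=o\cup S$ gives the claim.

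\emph{Part (ii).} Let $\mathcal Q$ be the set of BNs with at most $k$ parents per node whose table entries are multiples of $1/(2KNn)$. Then $\log|\mathcal Q|=O(N\log(Nn))$. Multiply each table entry of $P$ by $1-1/(2Nn)$, round it up to the grid, and assign the remaining mass arbitrarily. This gives $Q^*\in\mathcal Q$ with $Q^*\ge e^{-1/n}P$ pointwise.

Let $\Lambda(Q)$ be the product of $Q(X_O)/P(X_O)$ over the records. Its maximiser $\widehat Q$ over $\mathcal Q$ depends on neither $P$ nor $g$, and $\Lambda(\widehat Q)\ge e^{-1}$. For each $Q$,
\[
\E\sqrt{\Lambda(Q)}=\Bigl(\sum\sqrt{P^gQ^g}\Bigr)^n\le\exp\bigl(-n\TV(P^g,Q^g)^2/2\bigr).
\]
By Markov's inequality and a union bound, $n\TV(P^g,\widehat Q^g)^2\le1+2\log(|\mathcal Q|/\delta)$ with probability at least $1-\delta$. Integrate this tail bound and apply part (i).

\emph{Part (iii).} Let $r=k+1$, $t=\lfloor N/r\rfloor-1$ and $\tau=2\log t/t$. Binary variables $U_1,\dots,U_r$ have law $2^{-r}(1+\rho Y)$, where $Y=\prod_lU_l$. The two hypotheses are $\rho=0$ and $\rho=(\beta/2)^r$, so the two laws of $U$ are at distance $(\beta/2)^r/2$. Each $U_l$ has $t$ children. Independently, its $j$th child is \emph{active} and equal to $\sigma_{lj}U_l$ with probability $\tau$, and equal to $0$ otherwise. The signs $\sigma_{lj}$ are parameters of the BN, and we draw them uniformly once for all records. Any remaining variables are fair coins.

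Only the $U_l$ can be missing. Let $\nu$ be the law of a random subset $M$ of $[r]=\{1,\dots,r\}$ that contains each element independently with probability $\beta/2$. If some $U_l$ has no active child, the missing set has law $\nu$. Otherwise the mechanism, which may depend on $\sigma$, reads $Y$ from the first active child of each $U_l$ and uses the probabilities
\[
\frac{\nu(M)}{1+\rho Y}\quad\text{for }M\ne[r],\qquad \frac{\nu([r])+\rho Y}{1+\rho Y}\quad\text{for }M=[r].
\]
This is a sequential mechanism. Adding one element to $M$ multiplies its probability by at most $\beta/(1-\beta/2)$, so (L2) holds.

The pattern of active children is independent of $U$ and $\sigma$, and has the same law under both hypotheses. Call it \emph{good} if, in each record, every $U_l$ has an active child, and for some $l$ no active child of $U_l$ is active in another record. It fails to be good with probability at most
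\[
nr(1-\tau)^t+n(nt\tau^2)^r,
\]
which tends to $0$ for $n\le t^{r/(r+1)}/\log^2t$.

Condition on a good pattern. The pairs $(U,M)$ are then independent across records and independent of $\sigma$. For $M\ne[r]$ their mass is $2^{-r}\nu(M)$ under both hypotheses. Given $M=[r]$, any $r-1$ of the $U_l$ are uniform under both. In such a record, choose an $l$ for which no active child of $U_l$ is active elsewhere. These children involve signs used nowhere else, so they are uniform and independent of everything else, and the data do not depend on that $U_l$. The conditional law of the data is therefore the same under both hypotheses. Le Cam's bound gives $\Risk\ge(1-o(1))(\beta/2)^r/4$.
\end{proof}

\end{document}
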